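\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\code}{\mathcal{C}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\title{\LARGE\bf A Short Proof of the Equivalence Between Single-Server
PIR with Side Information and Locally Recoverable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In single-server Private Information Retrieval with Side Information
(PIR-SI), a user who holds $M$ of a server's $K$ messages wants $D$
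others without revealing which. Both index sets are uniformly
distributed. Kadhe, Heidarzadeh, Sprintson and Koyluoglu showed that
scalar-linear PIR-SI schemes are equivalent to linear Locally
Recoverable Codes (LRCs) when $D=1$, and to linear cooperative LRCs when
$D\ge2$. For $D=1$ they also showed that non-linear schemes give LRCs,
and that LRCs of maximum size give schemes.

We derive these results from one proposition, valid for every $D$: a
function can be the server's answer exactly when its fibers are
cooperative LRCs with the same repair sets. The proof draws the query
first and lets it determine the user's index sets. Privacy then holds by
construction, and neither query probabilities nor row spaces have to be
computed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Private Information Retrieval (PIR) asks how to fetch a message from a
database while hiding its index~\cite{CKGS}. With a single server,
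perfect privacy forces the user to download everything. Kadhe et
al.~\cite{KGHES} showed that a user can do much better if it already
holds some messages whose indices the server does not know. This is PIR
with Side Information (PIR-SI). Demands for several messages were
studied in~\cite{HGKES,LG}.

Locally recoverable codes (LRCs) come from distributed storage. In such
a code, each symbol is a function of a few others~\cite{GHSY}. In a
cooperative LRC, the same is true of each group of symbols of a
prescribed size~\cite{RMV}.

Kadhe, Heidarzadeh, Sprintson and Koyluoglu~\cite{KHSK} proved an
equivalence between these two subjects. From a linear scheme, they obtain
a code by finding sparse vectors in the row space of the answer matrix.
From a linear code, they build a query in three random stages, and they
verify privacy by multiplying the conditional probabilities of the
stages. That calculation is carried out for one demanded message and
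repair groups of equal size, and the other cases are left to analogy.
For non-linear codes, they add an iterative construction of an
information set, a lemma on translates, and a second scheme with its own
answer, query and recovery functions. We know of no later proof.

{\bf Our Contributions:} We give a short, self-contained proof of the
equivalence in the model of~\cite{KHSK}. Its core is
Proposition~\ref{prop:main}, which characterizes the possible answer
functions, linear or not, for any number $D$ of demanded messages. We
obtain the following results.
\begin{itemize}
\item Scalar-linear schemes that hide the demand correspond to parity
check matrices of LRCs for $D=1$, and of cooperative LRCs for $D\ge2$
(Theorem~\ref{thm:linear}; Theorems 1--4 of~\cite{KHSK}).
\item Scalar-linear schemes of minimum download that also hide the side
information correspond to maximum distance separable (MDS) codes
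(Theorem~\ref{thm:mds}; Theorems 5 and 6 of~\cite{KHSK}).
Remark~\ref{rem:rank} explains why minimum download must be assumed.
\item Every scheme gives a correspondingly large code and, for $D=1$,
every LRC of maximum size gives a scheme (Theorems~\ref{thm:tocode}
and~\ref{thm:toscheme}; Theorems 7 and 8 of~\cite{KHSK}).
\end{itemize}

Several ingredients are borrowed. The observation that each query must
be compatible with each demand is from~\cite[Proposition~1]{KGHES}. The
permutation query and the tiling by translates of an optimal LRC are
from~\cite{KHSK}. Fibers and translates are the tools of the duality
between index codes and storage codes; see Alon et al.~\cite{AHLSW},
Mazumdar~\cite[Lemmas 3--5]{Maz} and, for linear codes, Shanmugam and
Dimakis~\cite{SD}. The random ordering in Theorem~\ref{thm:toscheme} is
the usual proof of the Caro--Wei bound (see~\cite{AS}), which Tamo and
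Barg applied to LRCs~\cite[Lemma~2.1]{TBb}. What we add is a privacy
proof that samples in the reverse order, a standard coupling device, and
the reduction of the separate cases to one statement.

\section{Preliminaries}
\label{sec:prelim}

{\bf Notation:} Fix a finite field $\F$ and integers $D\ge1$, $M\ge0$
and $K\ge D+M$. Write $[K]=\{1,\dots,K\}$, and write $x_S$ for the
restriction of $x\in\F^K$ to $S\subseteq[K]$. A \emph{$D$-set} is a
subset of $[K]$ of size $D$. A pair $(W,S)$ is \emph{admissible} if $W$
is a $D$-set and $S$ is an $M$-set disjoint from it. The \emph{fibers}
of a function $A$ are the non-empty sets $A^{-1}(a)$. A \emph{parity
check matrix} of a linear code is any matrix whose kernel is that code.

\subsection{PIR-SI Schemes}

The server holds a uniformly random $\bX\in\F^K$. The user wants
$\bX_{\bW}$ and holds $\bX_{\bS}$, where $(\bW,\bS)$ is a uniformly
random admissible pair. The user sends a discrete query $\bQ$, drawn
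from a prescribed conditional distribution given $(\bW,\bS)$. The triple
$(\bW,\bS,\bQ)$ is independent of $\bX$. Each value $z$ of the query
specifies an \emph{answer function} $A_z:\F^K\to\F^T$, and the server
returns $A_z(\bX)$. We call $T$ the \emph{length}.

We say that a function $A$ \emph{serves} $(W,S)$ if $A(x)$ and $x_S$
determine $x_W$, that is, if for all $x,y\in\F^K$,
\begin{equation}
\label{eq:serves}
A(x)=A(y)\ \text{ and }\ x_S=y_S\quad\Longrightarrow\quad x_W=y_W.
\end{equation}

\begin{definition}
The query distribution and the answer functions form a \emph{PIR-SI
scheme} if they have the following properties.
\begin{enumerate}
\item \emph{Recoverability:} $A_z$ serves $(W,S)$ whenever the triple
$(W,S,z)$ has positive probability.
\item \emph{$W$-privacy:} $\bQ$ is independent of $\bW$.
\end{enumerate}
The scheme is \emph{$(W,S)$-private} if, moreover, $\bQ$ is independent
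of $(\bW,\bS)$.
\end{definition}

Since $\bX$ takes every value, recoverability is the same as the
condition $H(\bX_{\bW}\mid A_{\bQ}(\bX),\bQ,\bX_{\bS},\bW,\bS)=0$
of~\cite{KHSK}. A \emph{solution} is an answer function that some scheme
uses with positive probability. A scheme is \emph{scalar-linear} if each
answer function has the form $x\mapsto Ex$; we then identify the
function with the matrix $E$.

\subsection{LRCs and Cooperative LRCs}

A code $\code\subseteq\F^K$, linear or not, \emph{repairs $W$ from $S$}
if any two codewords that agree on $S$ also agree on $W$.

\begin{definition}
A \emph{repair map} for $\code$ assigns to each $D$-set $W$ an $M$-set
$R(W)$, disjoint from $W$, such that $\code$ repairs $W$ from $R(W)$. A
code with a repair map has \emph{$(M,D)$-cooperative locality}. When
$D=1$, it is an \emph{LRC with locality $M$}, and we write $R(i)$ for
$R(\{i\})$.
\end{definition}

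The usual definitions allow repair sets of size less than $M$. This
gives the same codes, because such sets can be enlarged when $K\ge D+M$.
For a linear code the map $c_{R(W)}\mapsto c_W$ is automatically linear,
so requiring linear repair also changes nothing.

Two facts are immediate from the definitions.
\begin{itemize}
\item[(F1)] A function serves $(W,S)$ if and only if each of its fibers
repairs $W$ from $S$. Both conditions say~\eqref{eq:serves}.
\item[(F2)] A translate $\code+u$ has the same repair maps as $\code$,
since adding $u$ to two words does not change where they agree.
\end{itemize}

\section{The Equivalence for Scalar-Linear Schemes}
\label{sec:linear}

\subsection{$W$-Private Schemes and (Cooperative) LRCs}

We treat one demanded message and several at the same time.

\begin{theorem}[{\cite[Theorems 1--4]{KHSK}}]
\label{thm:linear}
Every scalar-linear solution $E$ is a parity check matrix of a code of
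length $K$ with $(M,D)$-cooperative locality. Conversely, for every
parity check matrix $H$ of such a code, there is a PIR-SI scheme whose
answer matrices are column permutations of $H$.
\end{theorem}

The theorem is the linear case of the following statement, which we will
use again in Section~\ref{sec:nonlinear}.

\begin{proposition}
\label{prop:main}
A function $A:\F^K\to\F^T$ is a solution if and only if its fibers have
a common repair map. In that case there is a scheme whose queries are
the permutations $\pi$ of $[K]$ and whose answer functions are
\[
A_\pi(x)=A(x_{\pi(1)},\dots,x_{\pi(K)}).
\]
\end{proposition}

\begin{IEEEproof}
Suppose that $A=A_z$ for a query $z$ of positive probability, and let
$W$ be a $D$-set. By privacy, $(W,z)$ has positive probability, and
hence so does $(W,S,z)$ for some $S$. Put $R(W)=S$. By recoverability
and (F1), $R$ is a repair map for every fiber of $A$.

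Conversely, let $R$ be a common repair map. Draw a uniform permutation
$\bpi$ of $[K]$ and an independent uniform $D$-set $\bV$, and
\emph{define}
\begin{equation}
\label{eq:coupling}
\bQ=\bpi,\qquad \bW=\bpi(\bV),\qquad \bS=\bpi(R(\bV)).
\end{equation}
\begin{itemize}
\item Given $\bV$, the pair $(\bW,\bS)$ is a uniformly random relabeling
of a fixed admissible pair. So $(\bW,\bS)$ is uniform, as the model
requires. The user therefore realizes the joint
distribution~\eqref{eq:coupling} by drawing $\bQ$ from its conditional
distribution given $(\bW,\bS)$.
\item Given $\bpi$, the set $\bW$ is uniform, because $\bV$ is. This is
privacy.
\item By (F1), $A$ serves $(V,R(V))$ for every $V$. Relabeling the
coordinates shows that $A_\pi$ serves $(\pi(V),\pi(R(V)))$. This is
recoverability.
\end{itemize}
The identity permutation has positive probability, so $A$ itself is a
solution.
\end{IEEEproof}

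\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}]
The fibers of a linear map are translates of its kernel. By (F2), they
have a common repair map exactly when the kernel has a repair map. Now
apply Proposition~\ref{prop:main}, noting that permuting the arguments
of $x\mapsto Hx$ permutes the columns of $H$.
\end{IEEEproof}

\begin{remark}
The query is easy to sample. The first item in the proof shows that
$\bV$ is independent of $(\bW,\bS)$. So the user picks $V$ uniformly,
and then picks $\pi$ uniformly subject to $\pi(V)=W$ and $\pi(R(V))=S$.
For $D=1$, this is the inverse of the permutation sent in~\cite{KHSK}.
\end{remark}

The rate bounds in \cite[Corollaries 1, 3 and 4]{KHSK} are deduced there
from bounds in~\cite{GHSY,RMV,HGKES}. They are not needed for the
equivalence, but we include a direct proof for completeness. Its first
part is the familiar greedy argument (compare~\cite[Lemma~2]{KGHES}).

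\begin{corollary}
A linear $[K,k]$ code with $(M,D)$-cooperative locality has
$k\le MK/(M+D)$, and it has $k\le M$ if $D>M$. A scalar-linear scheme
has rate
\[
\frac{D\log q}{H(A_{\bQ}(\bX))}\le\frac{D}{\lceil DK/(M+D)\rceil}.
\]
\end{corollary}

\begin{IEEEproof}
Uncover a codeword in rounds. In each round, take a $D$-set $W$ that
contains as many unknown coordinates as possible, read the unknown
coordinates of $R(W)$, and infer those of $W$. A round either infers $D$
coordinates and reads at most $M$, or reads none. So a fixed set of at
most $MK/(M+D)$ coordinates determines the codeword, which proves the
first bound.

If $k>M$ and $D>M$, let $W$ contain the indices of $M+1$ independent
columns of a generator matrix. Then $c_W$ takes at least $q^{M+1}$
values, so it is not a function of $M$ symbols. This proves the second
bound.

By Theorem~\ref{thm:linear} and the first bound, every answer matrix $E$
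has rank at least $\lceil DK/(M+D)\rceil$. Given the query, the answer
has entropy $\operatorname{rank}(E)\log q$, and conditioning does not
increase entropy.
\end{IEEEproof}

\subsection{$(W,S)$-Private Schemes and MDS Codes}

When the side information must be hidden as well, no randomness is
needed.

\begin{theorem}[{cf.~\cite[Theorems 5 and 6]{KHSK}}]
\label{thm:mds}
A matrix $E$ is a solution in a $(W,S)$-private scheme if and only if
every $K-M$ of its columns are linearly independent. In that case the
user may always ask for $Ex$. Thus such solutions have rank at least
$K-M$, and those of rank $K-M$ are exactly the parity check matrices of
$[K,M]$ MDS codes.
\end{theorem}

\begin{IEEEproof}
Under $(W,S)$-privacy, each query that occurs does so with every
admissible pair, so a solution serves all pairs. Conversely, a function
that serves all pairs gives a $(W,S)$-private scheme with a constant
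query.

For an $M$-set $S$, the $D$-sets disjoint from $S$ cover
$[K]\setminus S$. Hence $E$ serves all pairs if and only if $Ex$ and
$x_S$ determine $x$ for every $M$-set $S$. This says that the columns
outside each $S$ are independent. At rank $K-M$, that is the parity
check criterion for an MDS code.
\end{IEEEproof}

\begin{remark}
\label{rem:rank}
Theorem 5 of~\cite{KHSK} is stated with no condition on the rank, but
one is needed. The $K\times K$ identity matrix is a solution, and for
$M\ge1$ its kernel does not have dimension $M$. The proof given there
establishes the independence of columns stated above.
\end{remark}

\section{The Equivalence for Non-Linear Schemes}
\label{sec:nonlinear}

We now allow arbitrary answer functions and arbitrary codes. We first
pass from schemes to codes.

\begin{theorem}[{\cite[Theorem 7]{KHSK}} for $D=1$]
\label{thm:tocode}
A PIR-SI scheme of length $T$ gives a code in $\F^K$ with
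$(M,D)$-cooperative locality and at least $q^{K-T}$ codewords.
\end{theorem}

\begin{IEEEproof}
A solution has at most $q^T$ fibers. Take a largest one and apply
Proposition~\ref{prop:main}.
\end{IEEEproof}

A subset of a code inherits its repair maps, so the code can be trimmed
to have size a power of $q$, as the convention in~\cite{KHSK} requires.

For the converse, let $D=1$ and put $T^*=\lceil K/(M+1)\rceil$. An LRC
in $\F^K$ with locality $M$ is \emph{optimal} if it has $q^{K-T^*}$
codewords. No LRC with these parameters is larger~\cite{TBa}; the proof
below recovers this bound along the way.

\begin{theorem}[{\cite[Theorem 8]{KHSK}}]
\label{thm:toscheme}
Let $D=1$, and let $\code\subseteq\F^K$ be an optimal LRC with locality
$M$. There is a function $A:\F^K\to\F^{T^*}$ with $A^{-1}(0)=\code$
whose fibers are translates of $\code$. The functions $A_\pi$ are the
answer functions of a PIR-SI scheme of length $T^*$.
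\end{theorem}

\begin{IEEEproof}
In a uniformly random ordering of $[K]$, a coordinate $i$ comes after
all of $R(i)$ with probability $1/(M+1)$. So in some ordering at least
$T^*$ coordinates do. Fix that ordering, and let $J$ consist of $T^*$
such coordinates. Two distinct codewords cannot first differ at some
$i\in J$, since they would then agree on $R(i)$. Hence they differ
outside $J$.

It follows that the $q^{T^*}$ translates $\code+u$, with $u$ supported
in $J$, are pairwise disjoint. Since $|\code|=q^{K-T^*}$, they partition
$\F^K$. Define $A$ to be $u_J$ on $\code+u$, and apply (F2) and
Proposition~\ref{prop:main}.
\end{IEEEproof}

\begin{remark}
Some scheme of length $T^*$ always exists, by the Partition and Code
construction of~\cite{KGHES}. The content of
Theorem~\ref{thm:toscheme}, as of the construction in~\cite{KHSK}, is
that the scheme can be built from any given optimal code.
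\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The equivalence of~\cite{KHSK} rests on two observations. Decoding from
an answer is the same as repairing inside its fiber. And in the
experiment~\eqref{eq:coupling}, fixing the set $\bV$ gives the user's
prior, while fixing the permutation $\bpi$ gives privacy. Linearity and
optimality of a code serve only to partition the space into its
translates.

\end{document}
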